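\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\QM}{\mathrm{QM}}
\newcommand{\PG}{\mathrm{P}[G]}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Finite convergence under second order sufficiency]
{Finite convergence of a lifted matrix Moment-SOS hierarchy on compact sets under second order sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C22, 90C23, 90C46, 14P10}
\keywords{polynomial matrix optimization, Moment-SOS relaxations, quadratic growth, strict complementarity, compound matrices}

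\begin{abstract}
For every polynomial matrix inequality with a compact feasible set, we construct a lifted Moment-SOS hierarchy that depends only on the constraint. It has finite convergence, and the moments of the original variables have a flat truncation, whenever the second order sufficient condition holds at every minimizer. The Lagrange multiplier in this condition may depend on the direction. The Archimedean property, nondegeneracy and strict complementarity are not assumed. Under Robinson's constraint qualification, quadratic growth at every minimizer is therefore enough. The exponent two is sharp: for every $\alpha>2$, there is a compact, strictly feasible spectrahedron on which no objective-independent semidefinite hierarchy converges finitely for all quadratic objectives with growth of order $\alpha$. We also prove a Schm\"udgen type Positivstellensatz in terms of compound matrices. For nondegenerate constraints, we determine exactly which complementarity defects can always be handled without lifting.
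\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$ and let $G$ be a symmetric $m\times m$ polynomial matrix. This paper concerns the problem
\begin{equation}\label{pmo}
\left\{\begin{array}{rl}\min & f(x)\\ \mathit{s.t.} & G(x)\succeq 0.\end{array}\right.
\end{equation}
Its feasible set $S(G)$ is assumed to be nonempty and compact throughout. Its optimal value is $f_{\min}$, and minimizers are always global ones.

A symmetric polynomial matrix $A$ generates the quadratic module
\[
\QM[A]\coloneqq\Big\{\sigma+\sum_t v_t^TAv_t:\ \sigma \text{ is SOS},\ v_t \text{ are polynomial vectors}\Big\},
\]
where SOS stands for sum of squares. Requiring $\deg\sigma\le 2k$ and $2\deg v_t+\deg A\le 2k$ gives the truncation $\QM[A]_{2k}$. The module is \emph{Archimedean} if it contains $R-\|x\|^2$ for some $R$. The matrix Moment-SOS hierarchy \cite{HL,SH} computes the lower bounds
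\begin{equation}\label{plain}
\sup\{\gamma:\ f-\gamma\in \QM[A]_{2k}\},\qquad k=1,2,\dots,
\end{equation}
and their duals, with $A=G$. For diagonal $G$, this is the hierarchy of Lasserre \cite{Las}. A hierarchy has \emph{finite convergence} if one of its bounds equals $f_{\min}$.

For scalar constraints, Nie \cite{Nie14} derived finite convergence from the Archimedean property and the classical optimality conditions, using results of Marshall \cite{Mar} and Scheiderer \cite{Sch05}. Huang and Nie \cite{HN} proved the matrix version. They assume that $\QM[G]$ is Archimedean and that nondegeneracy, strict complementarity and second order sufficiency hold at every minimizer. They also give examples in which one of these optimality conditions fails and finite convergence is lost. The recent bounds on the exact order for scalar problems \cite{Hua} require the same three conditions.

Nondegeneracy and strict complementarity are not needed in the second order theory of nonlinear semidefinite optimization. Under a mild constraint qualification, that theory characterizes quadratic growth without them \cite{BCS,BS}. We ask whether quadratic growth is also enough for the finite convergence of some semidefinite hierarchy built from $G$ alone. Independence of $f$ matters: it makes the certificates linear in $f$, so the coefficients of $f$ can themselves be decision variables. Relaxations that append the optimality equations of a given objective, such as those in \cite{HX,Nie19}, do not have this property.

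\subsection{The second order condition}

For $u\in S(G)$ and $h\in\R^n$, write $G'(h)\coloneqq\sum_i h_i\,\partial_{x_i}G(u)$. Let the columns of $E$ be an orthonormal basis of $\ker G(u)$. A \emph{multiplier} at $u$ is a matrix $\Lambda\succeq0$ such that $\Lambda G(u)=0$ and $f-\ip{\Lambda}{G}$ has zero gradient at $u$. The \emph{critical cone} is
\[
\mathcal K(u)\coloneqq\{h:\ E^TG'(h)E\succeq0,\ \nabla f(u)^Th=0\}.
\]
Each multiplier defines the quadratic form
\[
q_\Lambda(h)\coloneqq\tfrac12h^T\nabla^2\big(f-\ip{\Lambda}{G}\big)(u)\,h+\ip{\Lambda}{G'(h)\,G(u)^\dagger\, G'(h)},
\]
where $\dagger$ denotes the Moore--Penrose inverse. The \emph{second order sufficient condition} (SOSC) holds at $u$ if a multiplier exists and
\begin{equation}\tag{SOSC}
\text{for each } 0\ne h\in\mathcal K(u)\text{ there is a multiplier }\Lambda\text{ with }q_\Lambda(h)>0.
\end{equation}
Under nondegeneracy and strict complementarity, this is the condition used in \cite{HN}.

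We say that $f$ has \emph{growth of order $\alpha$} at $u$ if $f(x)\ge f(u)+c\|x-u\|^\alpha$ for some $c>0$ and all feasible $x$ near $u$. \emph{Quadratic growth} is the case $\alpha=2$. \emph{Robinson's constraint qualification} holds at $u$ if $G(u)+G'(h)\succ0$ for some $h$. For affine $G$, it holds at all feasible points as soon as $G$ is positive definite somewhere. At a minimizer where it holds, the SOSC is equivalent to quadratic growth; see \cite{BCS} and \cite[Section~5.3]{BS}.

\subsection{Contributions}

The construction has two ingredients. The first is the $j$th \emph{compound matrix} $C_j(G)$, whose entries are the $j\times j$ minors of $G$. It is positive semidefinite whenever $G$ is. Put $C_0(G)=1$ and
\[
C(G)\coloneqq\diag\big(C_1(G),\dots,C_m(G)\big),\qquad \PG\coloneqq\QM[C(G)].
\]

The second is a finite family $\mathcal P$ of nonzero polynomial tuples that describes the rank strata of $G$. We call $\mathcal P$ \emph{adapted to $G$} if for every $u\in S(G)$ there are $p\in\mathcal P\cup\{0\}$ and a smooth submanifold $\mathcal M\ni u$ of $\R^n$ such that
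\begin{equation}\label{adapt}
\rank G\text{ is constant on }\mathcal M,\qquad p(u)=0,\qquad \ker\nabla p(u)=T_u\mathcal M .
\end{equation}
Here $\nabla p$ is the Jacobian and $T_u\mathcal M$ is the tangent space. An adapted family always exists. If $G$ is nondegenerate on $S(G)$, the tuples of entries of $C_1(G),\dots,C_m(G)$ form one (Lemma~\ref{lem:adapt}).

For each $p\in\mathcal P$, we introduce a scalar variable $\tau_p$ and a vector variable $\zeta_p$, which are polar coordinates of $p(x)$. Then \eqref{pmo} is equivalent to
\begin{equation}\label{lift}
\left\{\begin{array}{rl}\min & f(x)\\ \mathit{s.t.} & C(G(x))\succeq 0,\\ & p(x)=\tau_p\zeta_p,\quad\|\zeta_p\|^2=1\quad(p\in\mathcal P).\end{array}\right.
\end{equation}
The \emph{lifted hierarchy} is the usual matrix Moment-SOS hierarchy of \eqref{lift}. Its bounds $f_{k,sos}\le f_{k,mom}\le f_{\min}$ are defined in Section~\ref{sec:relax}. Our main result is the following.

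\begin{thm}\label{thm:main}
Let $S(G)$ be compact and let $\mathcal P$ be adapted to $G$. If the SOSC holds at every minimizer of \eqref{pmo}, then:
\begin{itemize}
\item[(i)] $f_{k,sos}=f_{k,mom}=f_{\min}$ for all large $k$, and both values are attained.
\item[(ii)] For all large $k$, the $x$-moments of every minimizer of the $k$th moment relaxation have a flat truncation whose atoms are minimizers of \eqref{pmo}.
\item[(iii)] For $D\coloneqq\prod_{p\in\mathcal P}\|p\|^2$, there is $N\in\mathbb N$ with $D^N(f-f_{\min})\in\PG$.
\end{itemize}
In particular, these conclusions hold if Robinson's constraint qualification and quadratic growth hold at every minimizer.
\end{thm}

Thus, on a compact set, the lifted hierarchy needs only one of the four hypotheses of \cite{HN}. To our knowledge, the theorem is new also for scalar constraints. Part (iii) is a uniform denominator theorem in the spirit of Reznick \cite{Rez}: one $D$ serves all such objectives, wherever their minimizers lie.

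The growth exponent cannot be improved by any other construction that is independent of $f$. A \emph{fixed semidefinite hierarchy} for quadratic objectives on $S(G)$ is a sequence $\mathcal R_1,\mathcal R_2,\dots$ of spectrahedral shadows in the dual space of $\R[x]_2$, each of which contains the evaluations at all points of $S(G)$. Its $k$th bound is $\inf\{L(f):L\in\mathcal R_k\}$. This definition allows arbitrary extra variables, valid inequalities and denominators.

\begin{thm}\label{thm:sharp}
For every $\alpha>2$, there is an affine $G$, with $S(G)$ compact and $G\succ0$ at some point, that has the following property. For every fixed semidefinite hierarchy on $S(G)$, there is a quadratic $f$ with a unique minimizer and growth of order $\alpha$ there, for which all bounds are strictly less than $f_{\min}$.
\end{thm}

The Archimedean property is removed by a Positivstellensatz of independent interest.

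\begin{thm}\label{thm:schm}
The module $\PG$ contains all finite products of elements of $\QM[G]$. If $S(G)$ is compact, then $\PG$ is Archimedean, and every symmetric polynomial matrix that is positive definite on $S(G)$ is a sum of terms $V^TC_j(G)V$ with $0\le j\le m$ and polynomial matrices $V$.
\end{thm}

For diagonal $G$, the module $\PG$ is the preordering generated by the diagonal entries, so this extends Schm\"udgen's theorem \cite{Schm91} with the same total size $2^m$. The closest earlier result is the matrix version of Cimpri\v{c} \cite{Cim}, which uses products of scalar polynomials $v^TGv$. Certificates based on Kronecker powers of $G$ are studied in \cite{Guo}.

Finally, we determine when the extra variables can be omitted for nondegenerate constraints. Let $G=\diag(G_1,\dots,G_b)$, and let the columns of $E_i$ be an orthonormal basis of $\ker G_i(u)$. We call $G$ \emph{nondegenerate} at $u$ if
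\[
h\mapsto\big(E_1^TG_1'(h)E_1,\dots,E_b^TG_b'(h)E_b\big)
\]
maps onto the corresponding product of spaces of symmetric matrices. For $b=1$, this is the condition in \cite{HN}. For $1\times1$ blocks, it is linear independence of the active gradients. It makes the diagonal blocks $\Lambda_i$ of a multiplier unique. The \emph{defect} at $u$ is then the vector $\delta$ with
\[
\delta_i\coloneqq\dim\ker G_i(u)-\rank\Lambda_i .
\]
Strict complementarity means $\delta=0$. We call $\delta$ \emph{admissible} if it is zero or its nonzero entries are, up to order,
\[
(1),\quad(1,1),\quad(1,1,1),\quad(1,1,1,1),\quad(2)\quad\text{or}\quad(2,1).
\]

\begin{thm}\label{thm:defect}
Let $G=\diag(G_1,\dots,G_b)$ and let $S(G)$ be compact.
\begin{itemize}
\item[(i)] Suppose that at every minimizer $G$ is nondegenerate, the SOSC holds and the defect is admissible. Then $f-f_{\min}\in\PG$.
\item[(ii)] Suppose that $G$ is nondegenerate at $u\in S(G)$. Let $\delta$ be a vector that is not admissible, with $0\le\delta_i\le\dim\ker G_i(u)$. Let $A$ be any symmetric polynomial matrix in $x$ with $A\succeq0$ on $S(G)$. Then there is $f$ of degree at most four such that $u$ is its only minimizer, the SOSC holds at $u$ with defect $\delta$, and every bound \eqref{plain} is strictly less than $f_{\min}$.
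\end{itemize}
\end{thm}

For a single block, compound matrices therefore handle defects up to two, while no finite list of valid matrix inequalities in $x$ handles all objectives with defect three.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:hier} describes the hierarchy and gives examples. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\R[x]_d$ for the polynomials of degree at most $d$. The space of symmetric $\ell\times\ell$ matrices is $\Sy^\ell$, with the trace inner product and the Frobenius norm, and $\Sy^\ell_+$ is its positive semidefinite cone. A \emph{spectrahedron} is the solution set of a linear matrix inequality. A \emph{spectrahedral shadow} is an affine image of a spectrahedron. A \emph{quadratic module} is a set of polynomials that contains $1$ and is closed under sums and under multiplication by squares.

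When a point $u$ is fixed, we put $h=x-u$. The \emph{quadratic part} of a function is the term of degree two in its Taylor expansion in $h$. We often use Finsler's lemma: if $q,q'$ are quadratic forms, $q'$ is positive semidefinite and $q$ is positive definite on the kernel of $q'$, then $q+\lambda q'$ is positive definite for all large $\lambda$.

\subsection{The reduced constraint}
The following Schur complement reduction goes back to \cite{For} and is used in \cite{HN}. We choose the polynomial factor so that it does not change the second order terms.

\begin{lem}\label{lem:T}
Let $u\in S(G)$ and $r=\rank G(u)$. There is a polynomial matrix $V$ of size $m\times(m-r)$ such that $T\coloneqq V^TGV$ has the following properties.
\begin{itemize}
\item[(a)] Near $u$, the matrix $G$ is congruent to $\diag(I_r,T)$ by an invertible analytic matrix.
\item[(b)] $T(u)=0$, and the linear part of $T$ is $T'(h)=E^TG'(h)E$.
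\item[(c)] For each multiplier $\Lambda$, the polynomial $g_\Lambda\coloneqq\ip{E^T\Lambda E}{T}$ lies in $\QM[G]$, and $f-f(u)-g_\Lambda=q_\Lambda(h)+O(\|h\|^3)$.
\end{itemize}
If $G$ and $E$ are block diagonal, then so is $T$.
\end{lem}

\begin{proof}
Complete $E$ to an orthogonal matrix $[F\ E]$, blockwise if $G$ is block diagonal. Put $a=\det(F^TGF)/\det(F^TG(u)F)$ and $\phi=a(2-a)=1+O(\|h\|^2)$. Then
\[
V\coloneqq\phi\cdot\big(E-F(F^TGF)^{-1}F^TGE\big)
\]
is polynomial, and $T$ is $\phi^2$ times the Schur complement of $F^TGF$. Since $F^TG(u)F\succ0$, this gives (a). Let $G''(h)$ be the quadratic part of $G$. From $G(u)E=0$ and $F(F^TG(u)F)^{-1}F^T=G(u)^\dagger$, we get
\[
T=E^T\big(G'(h)+G''(h)-G'(h)G(u)^\dagger G'(h)\big)E+O(\|h\|^3).
\]
This gives (b). It also gives (c), because $\Lambda=E(E^T\Lambda E)E^T$.
\end{proof}

\subsection{Tools from real algebraic geometry}
We use the following known results.

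\begin{thm}\label{thm:known}
\leavevmode
\begin{itemize}
\item[(a)] \cite[Proposition~9]{Schm09} There are $\psi_1,\dots,\psi_\ell\in\QM[G]$ such that $S(G)=\{\psi_1\ge0,\dots,\psi_\ell\ge0\}$.
\item[(b)] \cite{Schm91} If $\{\psi_1\ge0,\dots,\psi_\ell\ge0\}$ is compact, then every polynomial that is positive on it is a combination, with SOS coefficients, of products of the $\psi_i$ (including the empty product).
\item[(c)] \cite{SH} If $\QM[A]$ is Archimedean, then every symmetric polynomial matrix that is positive definite on $\{A\succeq0\}$ is a sum of terms $V^TV$ and $V^TAV$ with polynomial matrices $V$.
\item[(d)] \cite{Rez} If $a(y)$ is a positive definite form, then $\|y\|^{2N}a(y)$ is SOS for all large $N$.
\end{itemize}
\end{thm}

The next standard fact turns the absence of a certificate into the failure of finite convergence.

\begin{lem}\label{lem:closed}
Suppose $S(G)$ has interior points and $A\succeq0$ on $S(G)$. If $f-f_{\min}\notin\QM[A]$, then every bound \eqref{plain} is strictly less than $f_{\min}$.
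\end{lem}

\begin{proof}
It suffices to show that $\QM[A]_{2k}$ is closed. Put $\tilde A=\diag(1,A)$. The cone is generated by the polynomials $v^T\tilde Av$, with $v$ in a finite dimensional space. We may restrict $v$ to the unit sphere of a complement of the subspace $\{v:\tilde Av\equiv0\}$. The generators then form a compact set on which the integral over $S(G)$ is positive. Hence they generate a closed convex cone.
\end{proof}

\section{The lifted Moment-SOS hierarchy}\label{sec:hier}

\subsection{Adapted families}

\begin{lem}\label{lem:adapt}
Every $G$ has an adapted family. If $G$ is nondegenerate at all points of $S(G)$, then the tuples of entries of $C_1(G),\dots,C_m(G)$ form one.
\end{lem}

\begin{proof}
For a nonempty real algebraic set $Y$, the singular locus $\operatorname{Sing}Y$ is an algebraic set of smaller dimension. Near each of its other points, $Y$ is a manifold whose tangent space is the kernel of the Jacobian of generators of its vanishing ideal \cite[Section~3.3]{BCR}. Consider the sets $Y_r=\{\rank G\le r\}$ and their iterated singular loci. There are finitely many. For each one other than $\emptyset$ and $\R^n$, put a tuple of generators of its vanishing ideal into $\mathcal P$.

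A point $u$ with $\rank G(u)=r$ lies in $Y\setminus\operatorname{Sing}Y$ for one of these sets $Y\subseteq Y_r$. The rank is lower semicontinuous, so it equals $r$ on $Y$ near $u$. This gives \eqref{adapt}, with $p=0$ if $Y=\R^n$.

Now let $G$ be nondegenerate at $u$. If $r=m$, take $p=0$. Otherwise $T$ is a submersion at $u$ into the space of block diagonal matrices. So $\mathcal M=\{T=0\}$ is a manifold near $u$, with tangent space $\ker T'$, and $\rank G=r$ on it. By Lemma~\ref{lem:T}(a) and the Cauchy--Binet formula, the entries of $C_{r+1}(G)$ and those of $T$ generate the same ideal of analytic germs at $u$. Hence \eqref{adapt} holds for $p=C_{r+1}(G)$. No $C_j(G)$ is identically zero, since nondegeneracy yields points where $G\succ0$.
\end{proof}

In the nondegenerate case, we can thus take $D=\prod_j\|C_j(G)\|^2$. This is the product of the coefficients of $\det(tI+G^2)$ as a polynomial in $t$.

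\subsection{The relaxations}\label{sec:relax}
Work in the ring of polynomials in $x$ and all $\tau_p,\zeta_p$. Let $\mathcal Q_k$ be the sum of $\QM[C(G)]_{2k}$, formed in this ring, and the span of all multiples of degree at most $2k$ of the equations in \eqref{lift}. The $k$th relaxations are the semidefinite programs
\begin{align}
f_{k,sos}&\coloneqq\sup\{\gamma:\ f-\gamma\in\mathcal Q_k\},\label{sos}\\
f_{k,mom}&\coloneqq\inf\{L(f):\ L(1)=1,\ L\ge0\text{ on }\mathcal Q_k\}.\label{mom}
\end{align}
Here $L$ runs over the linear functionals on polynomials of degree at most $2k$. The feasible set of \eqref{lift} projects onto $S(G)$, so $f_{k,sos}\le f_{k,mom}\le f_{\min}$. By Theorem~\ref{thm:schm}, both bounds tend to $f_{\min}$ for every $f$.

Let $M_t[L]=(L(x^{\beta+\beta'}))_{|\beta|,|\beta'|\le t}$ and $d_G=\max(1,\lceil\deg G/2\rceil)$. The $x$-moments of $L$ have a \emph{flat truncation} \cite{HL,Nie13} if $\rank M_t[L]=\rank M_{t-d_G}[L]$ for some $t$ with $d_G\le t\le k$ and $2t\ge\deg f$.

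If Robinson's constraint qualification holds on all of $S(G)$, then $S(G)$ is the closure of its interior. In that case
\[
\sup\{\gamma:\ D^k(f-\gamma)\in\QM[C(G)]_{k(2+\deg D)}\}
\]
is also a lower bound for $f_{\min}$. By Theorem~\ref{thm:main}(iii), this hierarchy in the original variables has finite convergence whenever $f$ has quadratic growth at every minimizer.

\subsection{Some examples}

\begin{exm}[Strict complementarity fails]
Let the variable be $Y\in\Sy^2$, and let
\[
G=\diag(Y,1-\tr Y),\qquad f=\det Y+\tfrac14\|Y\|^2 .
\]
The origin is the only minimizer. The SOSC holds there with defect $(2,0)$, and clearly $f\in\PG$. Suppose $f=\sigma_0+\sigma_1(1-\tr Y)+\sum_t v_t^TYv_t$ with $\sigma_0,\sigma_1$ SOS. Each summand is then $O(\|Y\|^2)$ on $S(G)$, which forces $\sigma_0(0)=\sigma_1(0)=0$ and $v_t(0)=0$. Comparing quadratic parts shows that $f$ is positive semidefinite, which is false. So the usual hierarchy has no finite convergence.
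\end{exm}

\begin{exm}[No single multiplier works]
This example is of the kind studied in \cite{Ani}. The variables are $t\in\R$ and $z\in\R^2$. Let
\[
s_j(z)=\operatorname{Re}\big(e^{2\pi\mathrm ij/3}(z_1+\mathrm iz_2)^2\big),\qquad j=1,2,3 .
\]
Minimize $f=t-\frac14\|z\|^2$ subject to $t\ge s_j(z)$ for all $j$ and $t^2+\|z\|^2\le1$. Since $\max_js_j\ge\frac12\|z\|^2$, the origin is the only minimizer and $f$ has quadratic growth there. Robinson's constraint qualification also holds there.

Yet $f$ is not in the preordering $\PG$. Otherwise, setting $t=0$ and taking quadratic parts would express $-\frac14\|z\|^2$ as a positive semidefinite form plus a combination of the traceless forms $s_j$. A denominator lets the multipliers vary with the direction of $z$:
\[
\|z\|^2f=\sum_{j=1}^3\frac{\|z\|^2+s_j}{3}\,(t-s_j)+\frac14\|z\|^4 .
\]
Each $\|z\|^2+s_j$ is a square. The proof of Theorem~\ref{thm:main} generalizes this identity.
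\end{exm}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Overview}
We first prove Theorem~\ref{thm:schm}. The proof of Theorem~\ref{thm:main} then has three steps. Let $W$ be the tangent space of the rank stratum at a minimizer.

\smallskip\noindent\textbf{Step 1.} For each direction $d$, we find an element of $\PG$ that certifies second order growth on the whole subspace $W+\R d$.

\smallskip\noindent\textbf{Step 2.} The choice of certificate then depends only on $d$ modulo $W$, and this is recorded by $\zeta_p$. We combine finitely many certificates using SOS weights in $\zeta_p$. This is why the lifting does not need to know where the minimizer is.

\smallskip\noindent\textbf{Step 3.} We glue the certificates of the different minimizers.

\smallskip
Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:sharp}. Theorem~\ref{thm:defect} is proved in Sections~\ref{sec:cop} and \ref{sec:defect}, by deciding which completely positive cones over products of semidefinite cones are spectrahedra.

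\subsection{Proof of Theorem~\ref{thm:schm}}
For $\omega\in\bigwedge^j\R[x]^m$, write $N_j(\omega)=\omega^TC_j(G)\,\omega$, and set $N_{-1}=N_{m+1}=0$. The elements of $\PG$ are exactly the finite sums of such polynomials with $0\le j\le m$. Let $\iota_\xi:\bigwedge^j\to\bigwedge^{j-1}$ be contraction with the covector $\xi$. We claim that for $v\in\R[x]^m$,
\begin{equation}\label{cliff}
(v^TGv)\,N_j(\omega)=N_{j+1}(v\wedge\omega)+N_{j-1}(\iota_{Gv}\,\omega).
\end{equation}

Both sides are polynomials in the entries of $G$, $v$ and $\omega$. So it suffices to treat real data with $G\succ0$ and $v^TGv=1$. Then $N_j$ is the squared norm on $\bigwedge^j\R^m$ induced by the inner product $G$. Write $\omega=v\wedge\omega_1+\omega_2$, with $\omega_1,\omega_2$ in the exterior algebra of the $G$-orthogonal complement of $v$. Then $\iota_{Gv}\omega=\omega_1$ and $v\wedge\omega=v\wedge\omega_2$. Both sides of \eqref{cliff} equal $N_{j-1}(\omega_1)+N_j(\omega_2)$, which proves the claim.

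By \eqref{cliff}, we have $\QM[G]\cdot\PG\subseteq\PG$. This gives the first assertion. If $S(G)$ is compact, Theorem~\ref{thm:known}(a),(b) now show that $R-\|x\|^2\in\PG$ for large $R$. The last assertion is Theorem~\ref{thm:known}(c) with $A=C(G)$. \qed

\subsection{Local certificates}
In this subsection, the SOSC holds at $u\in S(G)$, the pair $(p,\mathcal M)$ satisfies \eqref{adapt}, and $W=T_u\mathcal M$.

\begin{lem}\label{lem:dir}
For every $d\in\R^n$, there are $c\in\PG$ and a quadratic form $q$ such that $f-f(u)-c=q(h)+O(\|h\|^3)$ and $q$ is positive definite on $W+\R d$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:T}(a), $T$ vanishes on $\mathcal M$ near $u$. So $T'$ vanishes on $W$. Fix a multiplier $\Lambda_0$. Since $\nabla f(u)^Th=\ip{E^T\Lambda_0E}{T'(h)}$, the gradient of $f$ is orthogonal to $W$, and $W\subseteq\mathcal K(u)$.

For a smooth curve $\gamma$ in $\mathcal M$ with $\gamma(0)=u$, Lemma~\ref{lem:T}(c) gives $q_\Lambda(\dot\gamma(0))=\frac12(f\circ\gamma)''(0)$ for every multiplier $\Lambda$. Hence the restriction of $q_\Lambda$ to $W$ does not depend on $\Lambda$. By the SOSC, it is positive definite. If $d\in W$, take $c=g_{\Lambda_0}$. For $d\notin W$, there are three cases. We write the elements of $W+\R d$ as $w+td$.

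\smallskip\noindent\textbf{Case I: $\nabla f(u)^Td\ne0$.} Take $c=(1-\lambda g_{\Lambda_0})^2g_{\Lambda_0}$. Then
\[
q(w+td)=q_{\Lambda_0}(w+td)+2\lambda t^2\big(\nabla f(u)^Td\big)^2 .
\]
This is positive definite for large $\lambda$.

\smallskip\noindent\textbf{Case II: $T'(d)$ is indefinite.} Let $a,b$ be unit eigenvectors of $T'(d)$ with eigenvalues $\mu_1>0>\mu_2$. By the Cauchy--Binet formula,
\[
\psi\coloneqq(a^TTa)(b^TTb)-(a^TTb)^2=N_2(Va\wedge Vb)\in\PG .
\]
We have $\psi=O(\|h\|^2)$, and its quadratic part at $w+td$ is $\mu_1\mu_2t^2$. For $c=g_{\Lambda_0}+\lambda\psi$, we get $q(w+td)=q_{\Lambda_0}(w+td)+\lambda|\mu_1\mu_2|t^2$. This is positive definite for large $\lambda$.

\smallskip\noindent\textbf{Case III: $d$ or $-d$ lies in $\mathcal K(u)$.} We may assume $d\in\mathcal K(u)$. Then $d+W\subseteq\mathcal K(u)\setminus\{0\}$. Each function $w\mapsto q_\Lambda(d+w)$ is convex and coercive on $W$. In particular, the set $\{w\in W:q_{\Lambda_0}(d+w)\le0\}$ is compact. By the SOSC and a finite covering of this set, there are multipliers $\Lambda_1,\dots,\Lambda_s$ and $\eta>0$ with
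\[
\max_{0\le i\le s}q_{\Lambda_i}(d+w)\ge\eta\qquad(w\in W).
\]
By the theorem of the alternative for convex functions \cite[Theorem~21.1]{Roc}, some convex combination of these functions is at least $\eta$ on $W$. The multipliers form a convex set and $q_\Lambda$ is affine in $\Lambda$. So there is one multiplier $\Lambda$ with $q_\Lambda>0$ on $d+W$. By homogeneity, $q_\Lambda$ is positive definite on $W+\R d$. Take $c=g_\Lambda$.
\end{proof}

We call quadratic forms $s_1,\dots,s_\nu$ a \emph{covering system} if $\max_is_i(y)>0$ for all $y\ne0$.

\begin{prop}\label{prop:local}
There are $g\in\R[x]$, $\varepsilon>0$ and a covering system $s_1,\dots,s_\nu$ on the target space of $p$ such that
\[
f-f(u)-g=\varepsilon\|h\|^2+O(\|h\|^4),\qquad g-s_i(p)\in\PG\quad(i=1,\dots,\nu).
\]
In particular, $g\ge0$ on $S(G)$, and $f$ has quadratic growth at $u$.
\end{prop}

\begin{proof}
For a quadratic form $q$, the least eigenvalue of $q$ on $W+\R d$ depends continuously on the unit vector $d\in W^\perp$. Lemma~\ref{lem:dir} and compactness therefore give pairs $(c_i,q_i)$, $i=1,\dots,\nu$, and $\varepsilon>0$ with two properties. First, all forms $\tilde q_i=q_i-2\varepsilon\|\cdot\|^2$ are positive definite on $W$. Second, for each $d$, one of them is positive definite on $W+\R d$. If $W=\R^n$, a single pair is enough.

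Let $\bar q_i(h)=\min_{w\in W}\tilde q_i(h+w)$. This is a quadratic form, and $\sigma_i=\tilde q_i-\bar q_i$ is positive semidefinite. Put $J=\nabla p(u)$. Since $\ker J=W$, we have $\bar q_i(h)=s_i(Jh)$ for quadratic forms $s_i$ on $\operatorname{Im}J$, and these form a covering system. Extend them by
\[
s_i(y'+y'')=s_i(y')+\|y''\|^2\qquad(y'\in\operatorname{Im}J,\ y''\perp\operatorname{Im}J).
\]
The extensions form a covering system on the whole target space.

Since $p=Jh+O(\|h\|^2)$, the polynomials
\[
R_i\coloneqq f-f(u)-2\varepsilon\|h\|^2-c_i-\sigma_i(h)-s_i(p)
\]
are $O(\|h\|^3)$. Write $R_i=\sum_jh_j\rho_{ij}$ with polynomials $\rho_{ij}=O(\|h\|^2)$, and set
\[
B=\varepsilon\|h\|^2+\frac1{4\varepsilon}\sum_{i,j}\rho_{ij}^2,\qquad g=f-f(u)-2\varepsilon\|h\|^2+B .
\]
Completing squares shows that each $B+R_i$ is SOS. Hence
\[
g-s_i(p)=c_i+\sigma_i(h)+(B+R_i)\in\PG .
\]
The expansion of $f-f(u)-g$ is immediate. On $S(G)$, we have $g\ge\max_is_i(p)\ge0$.
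\end{proof}

\begin{lem}\label{lem:cover}
For every covering system $s_1,\dots,s_\nu$, there are $N$ and SOS forms $a_0,a_1,\dots,a_\nu$ such that $\sum_{i\ge1}a_i=\|y\|^{2N}$ and $\sum_{i\ge1}a_is_i=a_0$.
\end{lem}

\begin{proof}
On the unit sphere, let $\beta_i$ be proportional to $\max(s_i,0)+\eta$ and normalized by $\sum_i\beta_i=1$. For small $\eta>0$, these are even, continuous, positive functions with $\sum_i\beta_is_i>0$. Approximate $\beta_1,\dots,\beta_{\nu-1}$ uniformly by even polynomials. Homogenize them with $\|y\|^2$ to forms $a_i$ of a common degree $2e$, and put $a_\nu=\|y\|^{2e}-\sum_{i<\nu}a_i$. If the approximation is close enough, the forms $a_1,\dots,a_\nu$ and $\sum_ia_is_i$ are positive definite. Multiply them all by a large power of $\|y\|^2$ and apply Theorem~\ref{thm:known}(d).
\end{proof}

\subsection{From local to global certificates}
The next statement is a local-global principle of the type in \cite{Mar,Sch05}, for modules that need not be finitely generated. A localizing factor followed by a representation $r^THr$ with $H\succ0$ is also used in \cite{Hua}.

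\begin{prop}\label{prop:glue}
Let $Q\supseteq\PG$ be a quadratic module in $\R[x]$. Suppose that for each minimizer $u$ there is $g_u\in Q$, nonnegative on $S(G)$, such that $f-f_{\min}-g_u$ has zero value, zero gradient and positive definite Hessian at $u$. Then the set $Z$ of minimizers is finite, and
\[
f-f_{\min}-\varepsilon\|r\|^2\in Q
\]
for some $\varepsilon>0$ and some tuple $r$ that generates the vanishing ideal $I(Z)$.
\end{prop}

\begin{proof}
Assume $f_{\min}=0$. The hypothesis gives quadratic growth at each minimizer, so the compact set $Z$ is finite. After an orthogonal change of variables, its points have distinct first coordinates. Let $r_1=\prod_{u\in Z}(x_1-u_1)$. For $j\ge2$, let $r_j=x_j-\varphi_j(x_1)$, where $\varphi_j$ interpolates the $j$th coordinates of $Z$. Then $r$ generates $I(Z)$, and $\nabla r$ is invertible on $Z$.

Choose small disjoint open balls $U_u$ centered at the points $u\in Z$, and $\varepsilon>0$, such that
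\[
f\ge3\varepsilon\|r\|^2\ \text{ on }S(G),\qquad f-g_u\ge3\varepsilon\|r\|^2\ \text{ on }U_u .
\]
Let $\Omega$ be the union of $S(G)$ and the closures of these balls, and let $R$ exceed its diameter. Define the squares
\[
\chi_u=\pi_u^2\Big(1-\frac{\|x-u\|^2}{R^2}\Big)^{2e},\qquad
\pi_u=\prod_{u'\in Z\setminus\{u\}}\Big(1-\frac{\|x-u\|^2}{\|u'-u\|^2}\Big).
\]
We have $0\le\chi_u\le1$ on $U_u$ and $\chi_u=1+O(\|x-u\|^2)$. Since $\pi_u$ vanishes at the other minimizers, $\pi_u^2$ is at most a constant times $\|r\|^2$ on $\Omega\setminus U_u$. So for large $e$,
\[
|\chi_ug_u|\le\frac{\varepsilon}{|Z|}\|r\|^2\quad\text{on }\Omega\setminus U_u .
\]

Put $F=f-\varepsilon\|r\|^2-\sum_u\chi_ug_u$. On $S(G)\cap U_u$ we have $\chi_ug_u\le g_u$. Hence $F\ge\varepsilon\|r\|^2$ on $S(G)$. Moreover, $\chi_ug_u=g_u+O(\|x-u\|^3)$, so $F(u)=0$ and $F\ge\varepsilon\|r\|^2-O(\|x-u\|^3)$ on all of $U_u$. Thus $\nabla F(u)=0$ and $\nabla^2F(u)\succ0$.

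It follows that $F$ lies in the square of the maximal ideal of each $u\in Z$. These ideals are comaximal, so $F\in I(Z)^2$. Write $F=r^THr$ with a symmetric polynomial matrix $H$. For $u\in Z$, the identity $\nabla^2F(u)=2\nabla r(u)^TH(u)\nabla r(u)$ shows that $H(u)\succ0$. Let
\[
H_\lambda=H+\lambda\big(\|r\|^2I-rr^T\big).
\]
At each point of $S(G)\setminus Z$ we have $r^THr>0$, so $H_\lambda\succ0$ there for large $\lambda$, by Finsler's lemma. The open sets $\{H_\lambda\succ0\}$ increase with $\lambda$ and cover $S(G)$, so one of them contains $S(G)$. Theorem~\ref{thm:schm} now gives $F=r^TH_\lambda r\in\PG$. Therefore $f-\varepsilon\|r\|^2=F+\sum_u\chi_ug_u\in Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider
\[
Q_1=\R[x]\cap\bigcup_k\mathcal Q_k,\qquad Q_2=\{g\in\R[x]:\ D^Ng\in\PG\text{ for some }N\}.
\]
Both are quadratic modules that contain $\PG$. For $Q_2$, this uses that $D$ is SOS.

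Let $u$ be a minimizer. Take $p$ as in \eqref{adapt}, $g$ and $s_i$ as in Proposition~\ref{prop:local}, and $a_i$ as in Lemma~\ref{lem:cover}. If $p=0$, then $g\in\PG$. Otherwise,
\[
\|p\|^{2N}g=\sum_{i\ge1}a_i(p)\big(g-s_i(p)\big)+a_0(p)\in\PG,
\]
so $g\in Q_2$. Modulo the equations of \eqref{lift}, we also have
\[
g\equiv\sum_{i\ge1}a_i(\zeta_p)\big(g-s_i(p)\big)+\tau_p^2\,a_0(\zeta_p),
\]
so $g\in Q_1$. Proposition~\ref{prop:glue}, applied to $Q_1\cap Q_2$, gives
\begin{equation}\label{cert}
f-f_{\min}-\varepsilon\|r\|^2\in Q_1\cap Q_2 .
\end{equation}
This proves (iii), and it shows that $\gamma=f_{\min}$ is feasible in \eqref{sos} for large $k$. Evaluation at a lift of a minimizer attains the value $f_{\min}$ in \eqref{mom}. So (i) holds.

For (ii), fix $t\ge|Z|-1+d_G$ with $2t\ge\deg f$. Let $L$ be a minimizer of \eqref{mom}, with $k$ large. By \eqref{cert}, $L(r_j^2)=0$ for all $j$. The Cauchy--Schwarz inequality then gives $L(ar_j)=0$ whenever $\deg a\le k$. Hence, once $k$ exceeds a bound that does not depend on $L$, the functional $L$ vanishes on the finite dimensional space $I(Z)\cap\R[x]_{2t}$.

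Choose polynomials $\ell_u$ of degree at most $|Z|-1$ that equal $1$ at $u$ and $0$ on $Z\setminus\{u\}$. For $a\in\R[x]_{2t}$, the polynomial $a-\sum_ua(u)\ell_u^2$ lies in $I(Z)\cap\R[x]_{2t}$. Therefore
\[
L(a)=\sum_{u\in Z}L(\ell_u^2)\,a(u).
\]
So $L$ is given on $\R[x]_{2t}$ by a probability measure on $Z$. The ranks of $M_t[L]$ and $M_{t-d_G}[L]$ both equal its number of atoms. \qed

\smallskip
The local certificates involve only $G$ and $C_2(G)$. So if $\QM[G]$ is Archimedean, the higher compound matrices can be left out.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
We use the obstruction of Scheiderer \cite{Sch18}: a semidefinite lift produces sums of squares of functions that are smooth at almost every point. The construction below places this obstruction in the space of directions at one minimizer.

\smallskip\noindent\textbf{The feasible set.} Choose an integer $\ell\ge1$ with $2+1/\ell\le\alpha$. The variable $x$ consists of $X\in\Sy^5$ and scalars $y_1,\dots,y_{\ell+1}$. Put $y_0=\tr X$. The constraints are
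\[
X\succeq0,\quad y_{\ell+1}\le1,\quad
\begin{bmatrix}1&y_0\\y_0&y_\ell\end{bmatrix}\succeq0,\quad
\begin{bmatrix}y_{j-1}&y_j\\y_j&y_{j+1}\end{bmatrix}\succeq0\quad(1\le j\le\ell).
\]
They hold strictly for $X=\eta I/5$ and $y_j=2^{j^2}\eta$, with small $\eta>0$. At a feasible point, the sequence $(y_j)$ is nonnegative and log-convex, so
\[
y_j\le y_0^{1-j/(\ell+1)}\,y_{\ell+1}^{j/(\ell+1)}\qquad(1\le j\le\ell).
\]
Together with $y_\ell\ge y_0^2$, this gives $y_0^{2+1/\ell}\le y_{\ell+1}\le1$. Also $\|X\|\le y_0$ and $y_j\le\max(y_0,y_{\ell+1})$. Thus $S(G)$ is compact, and
\begin{equation}\label{growth}
y_{\ell+1}\ge c\|x\|^{2+1/\ell}\quad\text{on }S(G)
\end{equation}
for some $c>0$.

\smallskip\noindent\textbf{The objectives.} By Hilbert's theorem and the closedness of the SOS cone, there is a positive definite quartic form $\varphi$ on $\R^4$ that is not SOS. Choose a quadratic form $q$ on $\Sy^4$ with $q(zz^T)=\varphi(z)$. On $\Sy^4_+$, the form $(\tr Y)^2-\|Y\|^2$ is nonnegative and vanishes exactly at matrices of rank at most one. After adding a large multiple of it, we may assume $q\ge0$ on $\Sy^4_+$.

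For $a\in(0,1)^4$, let $B_a=[-a\ \ I_4]$ and
\[
f_a=q(B_aXB_a^T)+y_{\ell+1}.
\]
By \eqref{growth}, the origin is the only minimizer of $f_a$, the minimum is $0$, and the growth is of order $\alpha$. For $w\in(0,1)^4$ and $0<t<1/5$, define a feasible point $x(t,w)$ by
\[
X=t\begin{bmatrix}1\\w\end{bmatrix}\begin{bmatrix}1\\w\end{bmatrix}^T,\qquad y_j=y_0^{1+j/\ell}.
\]
Then
\begin{equation}\label{curve}
f_a(x(t,w))=t^2\varphi(w-a)+O(t^{2+1/\ell}).
\end{equation}

\smallskip\noindent\textbf{The obstruction.} Let $(\mathcal R_k)$ be a fixed semidefinite hierarchy. Write $\mathcal R_k=\pi(\{z:\mathcal A(z)\succeq0\})$ with $\pi$ and $\mathcal A$ affine. By passing to the affine hull of the spectrahedron and removing the common kernel, we may assume that $\mathcal A$ is positive definite somewhere. Choose a semialgebraic map $z(x)$ on $S(G)$ such that $\mathcal A(z(x))\succeq0$ and $\pi(z(x))$ is evaluation at $x$. Let $\mathcal U_k$ be the span of $1$ and the entries of $\mathcal A(z(x))^{1/2}$. This is a finite dimensional space of semialgebraic functions.

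Suppose the $k$th bound for $f_a$ equals $0$. By semidefinite duality, there are $\Xi\succeq0$ and $\xi\ge0$ with $\pi(z)(f_a)=\ip{\Xi}{\mathcal A(z)}+\xi$ for all $z$. Hence
\[
f_a(x)=\|\Xi^{1/2}\mathcal A(z(x))^{1/2}\|^2+\xi\qquad(x\in S(G)),
\]
so $f_a$ is a sum of squares of elements of $\mathcal U_k$.

Consider those $g\in\mathcal U_k$ for which $\hat g(w)=\lim_{t\downarrow0}g(x(t,w))/t$ exists and is finite for all $w\in(0,1)^4$. The functions $\hat g$ form a finite dimensional space of semialgebraic functions. So they are all smooth on an open set $O_k\subseteq(0,1)^4$ of full measure, which does not depend on $a$. Choose $a\in\bigcap_kO_k$.

Suppose $f_a=\sum_ig_i^2$ with $g_i\in\mathcal U_k$ for some $k$. By \eqref{curve}, each $g_i(x(t,w))/t$ is bounded as $t\downarrow0$. It is semialgebraic in $t$, so it converges. Therefore $\varphi(w-a)=\sum_i\hat g_i(w)^2$. Each $\hat g_i$ is smooth at $a$ and is $O(\|w-a\|^2)$. So $\varphi$ is the sum of the squares of their quadratic parts, a contradiction. Thus all bounds for $f_a$ are negative. \qed

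\subsection{Copositive forms on products of semidefinite cones}\label{sec:cop}
Let $\mathbb E_\delta=\prod_i\Sy^{\delta_i}$, viewed as a space of block diagonal matrices, and let $\mathbb E_\delta^+$ be its positive semidefinite cone. A quadratic form on $\mathbb E_\delta$ is \emph{copositive} if it is nonnegative on $\mathbb E^+_\delta$. It is \emph{strictly copositive} if it is positive on $\mathbb E^+_\delta\setminus\{0\}$. The strictly copositive forms make up the interior of the copositive cone. The dual of the copositive cone is the closed cone
\[
\CP_\delta=\operatorname{cone}\{X\otimes X:\ X\in\mathbb E_\delta^+\}.
\]

The first lemma is due to Diananda \cite{Dia} for scalar blocks. The remaining cases are essentially due to Sturm and Zhang \cite{SZ}, and we include a short proof.

\begin{lem}\label{lem:adm}
Let $\delta$ be admissible and let $q$ be strictly copositive on $\mathbb E_\delta$. Then $q(X)-\ip{\Xi}{C_2(X)}$ is positive definite for some $\Xi\succeq0$.
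\end{lem}

\begin{proof}
Since $q-\varepsilon\|X\|^2$ is strictly copositive for small $\varepsilon$, it suffices to make the difference positive semidefinite. Suppose all $\delta_i\le1$. Then $C_2(X)$ is diagonal with entries $X_iX_j$. The claim is Diananda's theorem that a copositive matrix of order at most four is a positive semidefinite matrix plus a nonnegative one. The case $(2)$ follows from the case $(2,1)$ by considering $q(Y)+s^2$ and then setting $s=0$.

For $(2,1)$, write $X=(Y,s)$, so that $C_2(X)=\diag(\det Y,sY)$. A convex cone contains the interior of its closure. By duality, it therefore suffices to prove that
\[
M=\begin{bmatrix}M_0&Y_0\\Y_0&\mu\end{bmatrix}\succeq0,\quad\ip{\det}{M_0}\ge0,\quad Y_0\in\Sy^2_+\quad\Longrightarrow\quad M\in\CP_\delta .
\]
Here $M$ is a symmetric tensor on $\Sy^2\times\R$, and $\det$ is regarded as a quadratic form on $\Sy^2$. We may assume that $\mu=1$, or that $\mu=0$ and hence $Y_0=0$.

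Put $\Sigma=M_0-Y_0\otimes Y_0\succeq0$ and $\nu=\ip{\det}{\Sigma}\ge-\det Y_0$. By the spectral theorem, $\Sigma=\sum_jv_j\otimes v_j$ with the $v_j$ pairwise orthogonal for the form $\det$. Let $v=\sum_j\pm v_j$ with independent uniform signs. Then the mean of $v\otimes v$ is $\Sigma$, and $\det v=\nu$ for every choice of signs.

If $\nu\ge0$, then $v$ or $-v$ lies in $\Sy^2_+$. So $M$, which is $(Y_0,\mu)\otimes(Y_0,\mu)$ plus the mean of $(v,0)\otimes(v,0)$, lies in $\CP_\delta$.

If $\nu<0$, then $\mu=1$ and $Y_0\succ0$. For each $v$, we have $Y_0+tv\succeq0$ on an interval $[-a,b]$ with $a,b>0$ and $ab=\det Y_0/|\nu|\ge1$. This interval carries a two-valued random variable $t$ with mean $0$ and variance $1$. Then $M$ is the mean of $(Y_0+tv,1)\otimes(Y_0+tv,1)$.
\end{proof}

When $\sum_i\delta_i\ge5$, the cone $\CP_\delta$ is not even a spectrahedral shadow \cite{BKT,Nis}. The main point of the next lemma is the range $\sum_i\delta_i\in\{3,4\}$.

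\begin{lem}\label{lem:nonspec}
If $\delta$ is not admissible, then there is no linear map $\mathcal L$ into symmetric matrices with $\CP_\delta=\{M:\mathcal L(M)\succeq0\}$.
\end{lem}

\begin{proof}
If $M=\sum_jY_j\otimes Y_j$, then each $Y_j$ lies in the range of $M$. Hence, if $\mathbb E^+_{\delta'}$ is a linear section of $\mathbb E^+_\delta$, then $\CP_{\delta'}$ is a linear section of $\CP_\delta$. By setting entries to zero, every $\delta$ that is not admissible reduces to $(1,1,1,1,1)$, $(2,1,1)$ or $(3)$. In the first case, the dual of $\CP_\delta$ is the cone of $5\times5$ copositive matrices. This cone is not a spectrahedral shadow \cite{BKT}, whereas the dual of a spectrahedral cone always is.

For the other two cases, we use curves $X_\theta(t)\in\mathbb E_\delta$ of degree $e$ in $t$. For $(2,1,1)$, let $e=2$ and
\[
X_\theta(t)=\left(\begin{bmatrix}1&t\\t&t^2\end{bmatrix},\ (t+1)(2-t),\ (t-1)(t-\theta)\right).
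\]
For $(3)$, let $e=3$ and
\[
X_\theta(t)=\begin{bmatrix}1&t&t^2\\t&t^2&t^3\\t^2&t^3&t^4+(1-t^2)\big((t-1)^2-\theta\big)\end{bmatrix}.
\]
Let $J_\theta=\{t:X_\theta(t)\succeq0\}$. For $0<\theta<1$, in both cases
\[
J_\theta=[-1,a]\cup[1,b]\quad\text{with }0<a<1<b .
\]
On the other hand, $J_\theta=[-1,1]$ for $\theta>2$ in the first case, and for $\theta<0$ in the second.

Fix distinct $t_1,\dots,t_{e-1}\in(-1,0)$, let $\mathcal T=\{-1,1,t_1,\dots,t_{e-1}\}$, and put
\[
M_\theta=\sum_{t\in\mathcal T}X_\theta(t)\otimes X_\theta(t),\qquad M'_\theta=X_\theta(0)\otimes X_\theta(0),
\]
\[
P_0(t)=(1-t^2)\prod_i(t-t_i)^2 .
\]
For all the above values of $\theta$, both $M_\theta$ and $M_\theta'$ lie in $\CP_\delta$.

\smallskip\noindent\emph{Claim 1. If $0<\theta<1$, then $M_\theta-\varepsilon M'_\theta\in\CP_\delta$ for some $\varepsilon>0$.}

Let $P\in\R[t]_{2e}$ be nonnegative on $J_\theta$ and vanish on $\mathcal T$. It has multiple zeros at the interior points $t_i$, so it is a scalar multiple of $P_0$. Since $P_0$ takes both signs on $J_\theta$, we get $P=0$. So the functional $P\mapsto\sum_{t\in\mathcal T}P(t)$ is interior to the dual of the cone of polynomials in $\R[t]_{2e}$ that are nonnegative on $J_\theta$. This dual cone is generated by the evaluations at points of the compact set $J_\theta$. Subtract a small multiple of the evaluation at $0$, and apply the result to $X_\theta(t)\otimes X_\theta(t)$. This proves the claim.

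\smallskip\noindent\emph{Claim 2. If $J_\theta=[-1,1]$, then $M_\theta-\varepsilon M'_\theta\notin\CP_\delta$ for all $\varepsilon>0$.}

Suppose $M_\theta=\varepsilon M'_\theta+\sum_jY_j\otimes Y_j$ with $0\ne Y_j\succeq0$. Let $Y$ be one of the $Y_j$. It lies in the span of the curve. So it is determined by its entries $y_0,\dots,y_e$ in the positions of $1,t,\dots,t^e$. The leading $2\times2$ minor is a copositive form that vanishes on the curve. Hence it vanishes at $Y$, that is, $y_0y_2=y_1^2$.

If $y_0=0$, then $Y\succeq0$ forces $Y=0$. Indeed, in the first case $y_1=0$, and both $y_2$ and $2y_0+y_1-y_2$ are nonnegative. In the second case, the first row vanishes and then so does the second. So $y_0>0$, and $y_j=y_0s^j$ for some $s$ and $j\le2$. In the second case, $(s,-1,0)^T\in\ker Y$, which also gives $y_3=y_0s^3$. Thus $Y=y_0X_\theta(s)$ with $s\in[-1,1]$.

Choose a quadratic form $q$ with $q(X_\theta(t))=P_0(t)$. Then $0=\ip{q}{M_\theta}\ge\varepsilon P_0(0)>0$. This contradiction proves the claim.

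\smallskip
Now suppose that $\mathcal L$ exists. Let $A_\theta=\mathcal L(M_\theta)$ and $B_\theta=\mathcal L(M'_\theta)$. When both are positive semidefinite, $A_\theta-\varepsilon B_\theta\succeq0$ for some $\varepsilon>0$ if and only if $\rank[A_\theta\ B_\theta]=\rank A_\theta$. Both matrices are polynomial in $\theta$, so both ranks are constant outside a finite set. By the two claims, the ranks agree on one interval and differ on another. This is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:defect}}\label{sec:defect}
Let $G$ be nondegenerate at $u$, and take $E$ and $T$ block diagonal. Then $T'$ maps onto the space of block diagonal symmetric matrices. Put $W=\ker T'$.

Suppose a multiplier $\Lambda$ exists. Replacing it by its block diagonal part does not change $q_\Lambda$, so we assume it is block diagonal. Choose $E$ such that the $i$th block of $\Theta=E^T\Lambda E$ is $\diag(0_{\delta_i},\Theta_i)$ with $\Theta_i\succ0$. Let $\tilde T(x)\in\mathbb E_\delta$ consist of the leading $\delta_i\times\delta_i$ submatrices of the blocks of $T$. Let $X(h)$ be its linear part, and let $\mathcal N=\{h:\Theta T'(h)=0\}$. Then
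\begin{equation}\label{crit}
\mathcal K(u)=\{h\in\mathcal N:\ X(h)\succeq0\},
\end{equation}
and $X$ maps $\mathcal N$ onto $\mathbb E_\delta$ with kernel $W$.

\smallskip\noindent
(i) Let $u$ be a minimizer. By the SOSC and \eqref{crit}, $q_\Lambda$ is positive definite on $W$, and
\[
\bar q(Y)=\min\{q_\Lambda(h):\ h\in\mathcal N,\ X(h)=Y\}
\]
is a strictly copositive quadratic form. Take $\Xi$ for $\bar q$ from Lemma~\ref{lem:adm}. Then $q_\Lambda(h)-\ip{\Xi}{C_2(X(h))}$ is positive definite on $\mathcal N$. The form $\ip{\Theta}{T'(h)^2}$ is positive semidefinite with kernel $\mathcal N$. So for large $\lambda$,
\begin{equation}\label{pd}
q_\Lambda(h)-\ip{\Xi}{C_2(X(h))}+2\lambda\ip{\Theta}{T'(h)^2}
\end{equation}
is positive definite on $\R^n$. Put
\[
g_u=\ip{\Theta}{(I-\lambda T)\,T\,(I-\lambda T)}+\ip{\Xi}{C_2(\tilde T)} .
\]
We have $\tilde T=\tilde V^TG\tilde V$, where $\tilde V$ consists of some columns of $V$. Hence $C_2(\tilde T)=C_2(\tilde V)^TC_2(G)\,C_2(\tilde V)$ and $g_u\in\PG$. By Lemma~\ref{lem:T}(c), $f-f_{\min}-g_u$ equals \eqref{pd} up to $O(\|h\|^3)$. Proposition~\ref{prop:glue} with $Q=\PG$ completes the proof of (i).

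\smallskip\noindent
(ii) Let $\Theta$ have blocks $\diag(0_{\delta_i},I)$, and define $\tilde T$ as above. Let $\Pi$ be the orthogonal projection onto $W$. The map $x\mapsto(T(x),\Pi(x-u))$ is an analytic chart at $u$. So there is an analytic map $\kappa$, defined near $0\in\mathbb E_\delta$, with the following property: at $x=\kappa(Y)$ we have $\tilde T=Y$, all other entries of $T$ vanish, and $\Pi(x-u)=0$. For small $Y\succeq0$, the point $\kappa(Y)$ is feasible.

We first describe the quadratic parts that $\QM[A]$ can produce. By an invertible analytic congruence, $A\circ\kappa$ becomes $\diag(I,B)$, where $B=B_1+B_2+\cdots$ and $B_j$ is homogeneous of degree $j$. Let the columns of $K$ be a basis of $\bigcap_Y\ker B_1(Y)$, and put
\[
\Gamma(Y)=\diag\big(Y\otimes Y,\ K^TB_2(Y)K\big),
\]
where $Y\otimes Y$ is read as a rank one operator on $\mathbb E_\delta$. Since $B(Y)\succeq0$ for small $Y\succeq0$, both $B_1$ and $\Gamma$ are positive semidefinite on $\mathbb E_\delta^+$.

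Suppose $g\in\QM[A]$ and $g\circ\kappa=O(\|Y\|^2)$. Then
\[
g\circ\kappa=\sum_js_j^2+\sum_jv_j^TBv_j
\]
with analytic $s_j$ and $v_j$. Each term is nonnegative on $\mathbb E^+_\delta$ near $0$, so each term is $O(\|Y\|^2)$ there. Hence $s_j(0)=0$, and $v_j(0)^TB_1v_j(0)=0$ on $\mathbb E_\delta^+$. The latter gives $B_1(Y)v_j(0)=0$ for $Y\succeq0$, and so for all $Y$. The quadratic part of $v_j^TBv_j$ is therefore $v_j(0)^TB_2v_j(0)$, with $v_j(0)\in\operatorname{Im}K$. Consequently, the quadratic part of $g\circ\kappa$ is $\ip{\Xi}{\Gamma(Y)}$ for some $\Xi\succeq0$.

Write $\Gamma(Y)=\mathcal L(Y\otimes Y)$ with $\mathcal L$ linear. Then $\CP_\delta\subseteq\{M:\mathcal L(M)\succeq0\}$. If every strictly copositive form were of the type $\ip{\Xi}{\Gamma}$ with $\Xi\succeq0$, duality would give the reverse inclusion, contrary to Lemma~\ref{lem:nonspec}. So some strictly copositive $q$ is not of this type.

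Let $f_2$ be the Taylor polynomial of degree two at $u$ of
\[
\ip{\Theta}{T}+q(\tilde T)+\|\Pi(x-u)\|^2 .
\]
For the objective $f_2$, the matrix $\Lambda=E\Theta E^T$ is a multiplier with defect $\delta$, and $q_\Lambda(h)=q(X(h))+\|\Pi h\|^2$. By \eqref{crit}, the SOSC holds. So $f_2$ has quadratic growth at $u$, by Proposition~\ref{prop:local}. For large $\lambda$, the polynomial
\[
f=f_2+\lambda\|x-u\|^4
\]
has $u$ as its only minimizer, with $f_{\min}=0$. It has the same multiplier, defect and form $q_\Lambda$. Since $f\circ\kappa=q+O(\|Y\|^3)$, we have $f\notin\QM[A]$. Nondegeneracy implies that $S(G)$ has interior points, so Lemma~\ref{lem:closed} applies. \qed

\section{Conclusions}\label{sec:con}

Every polynomial matrix inequality with a compact feasible set has a lifted Moment-SOS hierarchy that converges finitely for all objectives satisfying the SOSC at their minimizers. Under Robinson's constraint qualification, this covers all objectives with quadratic growth at every minimizer. The same statement is false for every larger growth exponent, whatever fixed semidefinite hierarchy is used. For nondegenerate constraints, the lifting can be omitted for all such objectives of a given defect exactly when that defect is admissible.

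These results are qualitative. The compound matrices have total size $2^m-1$, adapted families can be large for degenerate constraints, and we give no bound on the exact order. It would be useful to find smaller liftings, and to extend the order bounds of \cite{Hua} to this setting.

\begin{thebibliography}{99}

\bibitem{Ani} M.~Anitescu, Degenerate nonlinear programming with a quadratic growth condition, \emph{SIAM J. Optim.} 10 (2000), 1116--1135.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom, Spectrahedral shadows and completely positive maps on real closed fields, \emph{J. Eur. Math. Soc.}; arXiv:2206.06312.

\bibitem{BCS} J.~F.~Bonnans, R.~Cominetti and A.~Shapiro, Second order optimality conditions based on parabolic second order tangent sets, \emph{SIAM J. Optim.} 9 (1999), 466--492.

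\bibitem{BS} J.~F.~Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{Cim} J.~Cimpri\v{c}, Real algebraic geometry for matrices over commutative rings, \emph{J. Algebra} 359 (2012), 89--103.

\bibitem{Dia} P.~H.~Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

\bibitem{For} A.~Forsgren, Optimality conditions for nonconvex semidefinite programming, \emph{Math. Program.} 88 (2000), 105--128.

\bibitem{Guo} F.~Guo, Non-SOS Positivstellens\"atze for semi-algebraic sets defined by polynomial matrix inequalities, arXiv:2509.01159, 2025.

\bibitem{HL} D.~Henrion and J.~B.~Lasserre, Convergent relaxations of polynomial matrix inequalities and static output feedback, \emph{IEEE Trans. Automat. Control} 51 (2006), 192--202.

\bibitem{Hua} L.~Huang, Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy, arXiv:2612.20930, 2026.

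\bibitem{HN} L.~Huang and J.~Nie, Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization, arXiv:2403.17241, 2024.

\bibitem{HX} L.~Huang and L.~Xie, A finite-termination algorithm for testing copositivity over the positive semidefinite cone, arXiv:2601.06648, 2026.

\bibitem{Las} J.~B.~Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{Mar} M.~Marshall, Representations of non-negative polynomials having finitely many zeros, \emph{Ann. Fac. Sci. Toulouse Math.} 15 (2006), 599--609.

\bibitem{Nie13} J.~Nie, Certifying convergence of Lasserre's hierarchy via flat truncation, \emph{Math. Program.} 142 (2013), 485--510.

\bibitem{Nie14} J.~Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, \emph{Math. Program.} 146 (2014), 97--121.

\bibitem{Nie19} J.~Nie, Tight relaxations for polynomial optimization and Lagrange multiplier expressions, \emph{Math. Program.} 178 (2019), 1--37.

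\bibitem{Nis} M.~Nishijima, Copositive and completely positive cones over symmetric cones of rank at least 5, arXiv:2602.23725, 2026.

\bibitem{Rez} B.~Reznick, Uniform denominators in Hilbert's seventeenth problem, \emph{Math. Z.} 220 (1995), 75--97.

\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sch05} C.~Scheiderer, Distinguished representations of non-negative polynomials, \emph{J. Algebra} 289 (2005), 558--573.

\bibitem{Sch18} C.~Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{SH} C.~W.~Scherer and C.~W.~J.~Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, \emph{Math. Program.} 107 (2006), 189--211.

\bibitem{Schm91} K.~Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, \emph{Math. Ann.} 289 (1991), 203--206.

\bibitem{Schm09} K.~Schm\"udgen, Noncommutative real algebraic geometry: some basic concepts and first ideas, in \emph{Emerging Applications of Algebraic Geometry}, Springer, 2009, 325--350.

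\bibitem{SZ} J.~F.~Sturm and S.~Zhang, On cones of nonnegative quadratic functions, \emph{Math. Oper. Res.} 28 (2003), 246--267.

\end{thebibliography}

\end{document}
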